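# A SHORT PROOF OF CONVERGENCE FOR TRUNCATED VALUE ITERATION WITH AN ESTIMATED DENSITY

Claude

*Autonomous unpublished manuscript*

We give a short proof of a theorem of Minjárez-Sosa on discounted Markov control processes with an unknown disturbance density. The model has compact action sets, strongly continuous transitions, and nonnegative costs that are continuous in the action and obey a growth bound. The density is estimated with mean $L_1$ error $O(t^{-\gamma})$. For $0<\nu<\gamma$, the result of $\lfloor t^\nu\rfloor$ steps of value iteration with truncated costs converges in mean, at each state, to the optimal cost. The minimizers of this scheme, whose existence the theorem presupposes, almost surely have an optimal stationary policy among their pointwise accumulation points. The proof rests on a measurable selection theorem and imports no result of dynamic programming. An example shows that other accumulation points need not be optimal.

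*Keywords:* Markov control processes, value iteration, density estimation, discounted cost

*AMS Subject Classification:* 93E10, 90C40

## 1. INTRODUCTION

A controller who does not know the density $\rho$ of the i.i.d. disturbances in the system

$$x_{t+1}=F(x_t,a_t,\xi_t),\qquad t=0,1,\dots, \tag{1}$$

has two tasks: to approximate the optimal discounted cost $V^*$, and to find an optimal policy. For unbounded costs, Minjárez-Sosa [9, Theorem 4.4] treats both by running value iteration with a truncated cost and an estimate of $\rho$.

Besides selection theorems, the proof in [9] imports four results from [6, 7]: the optimality equation with its verification theorem, the convergence of truncated value iteration for known $\rho$, the lower semicontinuity of $V^*$, and a Fatou lemma for varying measures. It then passes to the limit in the estimated recursion, where the action, the integrand and the density all vary together.

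Our proof needs none of the four results and avoids that limit. One induction shows that the estimated minimizers nearly minimize the true recursion. The true recursion is increasing, so we may freeze its index and let only the action vary. The resulting inequality identifies the limit of value iteration and proves optimality at the same time. The argument also enlarges the range $\nu<\gamma/3$ of [9] to $\nu<\gamma$, and it removes three continuity hypotheses (Remark 4.3).

The ingredients are classical. Freezing the index is the device behind Schäl's theorem [11] on limits of finite-horizon optimal policies; see also [3, 6]. The verification step is that of Strauch [12]. Perturbation bounds like (7) are standard in adaptive control and model approximation [5, 10]. Our contribution is to arrange them into a direct proof, and to determine when all accumulation points of the random minimizers must be optimal. Among later related works, [4] treats random discount rates, [8] proves robustness to model errors for bounded costs, and [1] allows unbounded costs under stability conditions that also involve the approximate model.

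Sections 2 and 3 describe the model and the assumptions. The theorem is stated in Section 4 and proved in Section 5. The example in Section 6 marks the limits of the statement and is not used in the proof.

## 2. MARKOV CONTROL MODELS

**Notation.** Measurability is understood in the Borel sense, and $\|\cdot\|$ is the supremum norm.

**Control model.** The state space $X$ and the action space $A$ are Borel spaces. The sets $A(x)\subset A$ of admissible actions are nonempty, and $\mathbb K=\{(x,a):a\in A(x)\}$ is Borel. The map $F:X\times A\times\mathbb R^k\to X$ and the cost $c:\mathbb K\to[0,\infty)$ are measurable. The disturbances $\xi_t$ in (1) are observable i.i.d. vectors on a probability space $(\Omega,\mathcal F,P)$, with density $\rho$. For a measurable $v$ on $X$, bounded or nonnegative, put

$$Gv(x,a):=\int_{\mathbb R^k}v(F(x,a,s))\rho(s)\,ds .$$

**Control policies.** A policy $\pi$ chooses $a_t\in A(x_t)$ as a measurable function of the history $h_t=(x_0,a_0,\xi_0,\dots,x_t)$. Writing $E_x^\pi$ for expectation under $\pi$ with $x_0=x$, we have

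$$E_x^\pi[v(x_{t+1})\mid h_t]=Gv(x_t,a_t). \tag{2}$$

Let $\mathbb F$ be the set of measurable $f:X\to A$ with $f(x)\in A(x)$ for all $x$. We identify $f$ with the stationary policy $a_t=f(x_t)$. We call $f\in\mathbb F$ an *accumulation policy* of a sequence $\{f_n\}\subset\mathbb F$ if, for each $x$, some subsequence of $\{f_n(x)\}$ converges to $f(x)$. The subsequence may depend on $x$.

## 3. DISCOUNTED OPTIMALITY CRITERION

Fix $\alpha\in(0,1)$ and let

$$V(\pi,x):=E_x^\pi\sum_{t=0}^\infty\alpha^tc(x_t,a_t),\qquad V^*(x):=\inf_\pi V(\pi,x).$$

A policy $\pi$ is optimal if $V(\pi,\cdot)=V^*$. We use parts (a)–(c) of Assumption 3.1 in [9].

**Assumption 3.1.** (a) Each $c(x,\cdot)$ is continuous on $A(x)$. There are a measurable $W:X\to[1,\infty)$ and constants $\bar c,\beta>0$, with $\alpha\beta<1$, such that $c(x,a)\le\bar cW(x)$ and $GW(x,a)\le\beta W(x)$ on $\mathbb K$.

(b) Each $A(x)$ is compact.

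(c) For each $x$ and each bounded measurable $v$, the function $Gv(x,\cdot)$ is continuous on $A(x)$.

By (2), $V^*\le\bar cW/(1-\alpha\beta)<\infty$. This finiteness is our only use of $W$. The one result quoted in the proof is the following case of the selection theorem of Brown and Purves [2, Corollary 1].

**Proposition 3.2.** *Suppose that the sets $A(x)$ are compact. If $g:\mathbb K\to\mathbb R$ is measurable and continuous in $a$, then some $f\in\mathbb F$ satisfies $g(x,f(x))=\min_{a\in A(x)}g(x,a)$ for all $x$. In particular, the minimum is measurable in $x$.*

**Remark 3.3.** It follows that every sequence $\{f_n\}\subset\mathbb F$ has an accumulation policy, a fact due to Schäl [11]. Indeed, $g(x,a):=\liminf_n\operatorname{dist}(a,f_n(x))$ is measurable and 1-Lipschitz in $a$. The zeros of $g(x,\cdot)$ are the accumulation points of $\{f_n(x)\}$, and compactness provides one in $A(x)$. Now apply Proposition 3.2.

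## 4. APPROXIMATION AND ESTIMATION

For $t\ge1$, let $\rho_t$ be a probability density computed from $\xi_0,\dots,\xi_{t-1}$. Assume that, for some $\gamma>0$,

$$E\,d_t=O(t^{-\gamma}),\qquad\text{where } d_t:=\int_{\mathbb R^k}|\rho_t(s)-\rho(s)|\,ds. \tag{3}$$

Define $G_t$ like $G$, with $\rho_t$ in place of $\rho$, and let $c_n:=\min\{c,n\}$. Starting from $U_0=V_0^{\rho_t}=0$, the true and the estimated recursions are

$$Q_n:=c_n+\alpha GU_{n-1},\qquad U_n(x):=\min_{a\in A(x)}Q_n(x,a), \tag{4}$$

$$Q_n^{\rho_t}:=c_n+\alpha G_tV_{n-1}^{\rho_t},\qquad V_n^{\rho_t}(x):=\min_{a\in A(x)}Q_n^{\rho_t}(x,a). \tag{5}$$

By induction, using Assumption 3.1 and Proposition 3.2, the functions in (4) are bounded and measurable, and $Q_n$ is continuous in $a$.

Fix $\nu>0$ and put $n_t:=\lfloor t^\nu\rfloor$. For each $\omega\in\Omega$, let $\hat f_t\in\mathbb F$ satisfy

$$Q_{n_t}^{\rho_t}(x,\hat f_t(x))=V_{n_t}^{\rho_t}(x),\qquad x\in X. \tag{6}$$

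**Remark 4.1.** The theorem in [9] is a statement about the objects (5) and (6), so it presupposes that these minima are attained by measurable selectors. We keep this convention. It holds, for instance, if the sets $A(x)$ are finite or if Assumption 3.1(c) is also valid for $G_t$; see Section 6(iii) for why it is needed. The expectation of a quantity not known to be measurable in $\omega$ is read as an outer expectation. All our upper bounds are measurable.

**Theorem 4.2.** *Suppose that Assumption 3.1 and (3) hold, and let $0<\nu<\gamma$. Then the scheme (5)–(6) has the following properties.*

*a) $E\|V_{n_t}^{\rho_t}-U_{n_t}\|=O(t^{\nu-\gamma})\to0$ as $t\to\infty$.*

*b) $E|V_{n_t}^{\rho_t}(x)-V^*(x)|\to0$ for each $x\in X$.*

*c) Almost surely, $\{\hat f_t\}$ has an optimal accumulation policy $f_\infty$. More precisely, let $T\subset\mathbb N$ be a nonrandom infinite set with $\sum_{t\in T}t^{\nu-\gamma}<\infty$, such as the powers of 2. Then $\{\hat f_t\}_{t\in T}$ has accumulation policies, and almost surely all of them are optimal.*

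*d) Let $f_\infty\in\mathbb F$ be nonrandom. If for each $x$ there are nonrandom times $t_i=t_i(x)\to\infty$ with $\hat f_{t_i}(x)\to f_\infty(x)$ a.s., then $f_\infty$ is optimal.*

**Remark 4.3.** (a) Theorem 4.4 of [9] also assumes that $\nu<\gamma/3$ and that $GW$ is continuous in $a$. Its part c) further assumes that $x\mapsto A(x)$ is upper semicontinuous and that $F$ is continuous in $a$. We need none of these conditions.

(b) The minimizers are random, and [9] does not specify how $f_\infty$ and its subsequences depend on $\omega$. Our part c) is the existence assertion announced in the abstract of [9]. Our part d) is the assertion addressed by the proof there, which treats $t_i$ and $f_\infty$ as nonrandom in its formulas (20)–(23).

One might also read [9] as saying that almost surely *every* accumulation policy of the whole sequence is optimal. For $\gamma>1+\nu$ this follows from c) with $T=\mathbb N$. For $\gamma\le1+\nu$ it is false in general, even under all the hypotheses of [9]; see Section 6(i).

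## 5. PROOF OF THEOREM 4.2

Induction in (4) shows that $Q_n$ and $U_n$ are nondecreasing in $n$, and that $0\le U_n\le n/(1-\alpha)$. Put $U:=\lim_nU_n$.

**Lemma 5.1.** *Let $f\in\mathbb F$. Suppose that for each $x$ there are integers $m_i\to\infty$ and actions $b_i\to f(x)$ in $A(x)$ such that $Q_{m_i}(x,b_i)-U_{m_i}(x)\to0$. Then $V(f,\cdot)=U=V^*$.*

*Proof.* Fix $x$ and $n$. By continuity of $Q_n(x,\cdot)$, and since $Q_n\le Q_{m_i}$ for large $i$,

$$Q_n(x,f(x))=\lim_iQ_n(x,b_i)\le\lim_iQ_{m_i}(x,b_i)=U(x).$$

Letting $n\to\infty$, monotone convergence gives

$$c(x,f(x))+\alpha GU(x,f(x))\le U(x),\qquad x\in X.$$

Iterate this using (2), and drop the nonnegative remainder. We obtain $E_x^f\sum_{j<n}\alpha^jc(x_j,a_j)\le U(x)$ for all $n$, so $V(f,\cdot)\le U$.

On the other hand, (4) gives $U_n(x)\le c(x,a)+\alpha GU_{n-1}(x,a)$ on $\mathbb K$. Iterating down to $U_0=0$ under any policy $\pi$ yields $U_n\le V(\pi,\cdot)$. Hence $U\le V^*\le V(f,\cdot)\le U$. $\square$

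**a)** We claim that, for all $n,t\ge1$ and all $\omega$,

$$\|V_n^{\rho_t}-U_n\|\le\|Q_n^{\rho_t}-Q_n\|\le\frac{n\,d_t}{(1-\alpha)^2}. \tag{7}$$

The first inequality follows by minimizing over $a$. For the second, write

$$Q_n^{\rho_t}-Q_n=\alpha G_t(V_{n-1}^{\rho_t}-U_{n-1})+\alpha(G_t-G)U_{n-1}.$$

By induction from $V_0^{\rho_t}=U_0$, the norm of the right side is at most

$$\frac{\alpha n\,d_t}{(1-\alpha)^2}+\frac{n\,d_t}{1-\alpha}=\frac{n\,d_t}{(1-\alpha)^2}.$$

This proves (7). Put $\varepsilon_t:=n_td_t/(1-\alpha)^2$. By (3), $E\varepsilon_t=O(t^{\nu-\gamma})$, and a) follows.

**b)** Choose minimizers $f_n\in\mathbb F$ in (4). They have an accumulation policy by Remark 3.3, and Lemma 5.1 applies to it. Thus $U=V^*<\infty$, and by (7),

$$E|V_{n_t}^{\rho_t}(x)-V^*(x)|\le E\varepsilon_t+V^*(x)-U_{n_t}(x)\to0.$$

**c)** By (6) and (7), for all $x$ and $\omega$,

$$0\le Q_{n_t}(x,\hat f_t(x))-U_{n_t}(x)\le2\varepsilon_t. \tag{8}$$

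Since $E\sum_{t\in T}\varepsilon_t<\infty$, we have $\varepsilon_t\to0$ along $T$ outside a null set that does not depend on $x$. For each $\omega$ outside this set, (8) and Lemma 5.1 show that every accumulation policy of $\{\hat f_t\}_{t\in T}$ is optimal. One exists by Remark 3.3, and it is also an accumulation policy of the whole sequence.

**d)** Fix $x$, and thin out $\{t_i\}$ so that $\sum_it_i^{\nu-\gamma}<\infty$. Then almost surely both $\varepsilon_{t_i}\to0$ and $\hat f_{t_i}(x)\to f_\infty(x)$. Choose one such $\omega$. By (8), the hypothesis of Lemma 5.1 holds at $x$ with $m_i=n_{t_i}$ and $b_i=\hat f_{t_i}(x)$. As $x$ was arbitrary, $f_\infty$ is optimal. $\square$

## 6. EXAMPLE

Let $X=[0,\infty)$, $A(x)=A=\{0,1\}$ and $\alpha=1/2$. Let $\rho$ be uniform on $[-1,0]$, and put

$$F(x,a,s)=a\,s^+,\qquad c(x,a)=x+1-a.$$

Action 0 buys insurance, at unit price, against a loss that in fact never occurs. All hypotheses of [9] on the model hold, with $W(x)=1+x$ and $\bar c=\beta=1$. The next state is 0 almost surely, so $V^*(x)=x$, while the policy $f\equiv0$ costs $x+2$.

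For $n\ge7$ consider the density

$$\sigma_n:=\Bigl(1-\frac4n\Bigr)\rho+\frac4n\,\mathbf 1_{[n,n+1]},\qquad\int|\sigma_n-\rho|=\frac8n.$$

Suppose that $n=n_t\ge7$ and $\rho_t=\sigma_n$. Using action 0 at every step gives $V_{n-1}^{\rho_t}(0)\le2$, whereas $V_{n-1}^{\rho_t}\ge n-1$ on $[n,n+1]$. Hence, for every $x$,

$$Q_n^{\rho_t}(x,1)-Q_n^{\rho_t}(x,0)\ge-1+\frac12\cdot\frac4n\,(n-3)=1-\frac6n>0.$$

So $\hat f_t\equiv0$ and $V_n^{\rho_t}(0)\ge1$, although $U_n(0)=V^*(0)=0$.

**(i) One cannot take $T=\mathbb N$ when $\gamma\le1+\nu$.** Set $\rho_t=\sigma_{n_t}$ if $n_t\ge7$ and $\xi_{t-1}>-1/t$, and set $\rho_t=\rho$ otherwise. Then $Ed_t\le8/(tn_t)$, so (3) holds for every $\gamma\le1+\nu$. This includes $\gamma=1$, $\nu=1/4$, which [9] allows. The events $\{\xi_{t-1}>-1/t\}$ are independent and have probabilities $1/t$. By the second Borel–Cantelli lemma, almost surely infinitely many of them occur. Thus the nonoptimal policy $f\equiv0$ is almost surely an accumulation policy of $\{\hat f_t\}$.

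**(ii) The range $\nu<\gamma$ is sharp.** Set $\rho_t=\sigma_{n_t}$ whenever $n_t\ge7$, and $\rho_t=\rho$ otherwise. Then (3) holds for every $\gamma\le\nu$. The errors in a), and in b) at $x=0$, are eventually at least 1, and the only accumulation policy is $f\equiv0$.

**(iii) Attainment in (5) does not follow from Assumption 3.1 alone.** Keep $X$, $\alpha$, $\rho$ and $W$, but take $A(x)=A=[0,1]$, $F(x,a,s)=a\mathbf 1_{\{s>0\}}$ and $c(x,a)=x+\mathbf 1_{\{x=0\}}$. Assumption 3.1 still holds. Here $V_1^{\rho_t}(0)=1$ and $V_1^{\rho_t}(a)=a$ for $0<a\le1$. If $\rho_t$ gives mass $p>0$ to $(0,\infty)$, then $Q_2^{\rho_t}(x,a)$ equals $\alpha pV_1^{\rho_t}(a)$ plus a term independent of $a$, and it has no minimum. This is why Remark 4.1 states the convention explicitly.

## REFERENCES

[1] B. Bozkurt, A. Mahajan, A. Nayyar, and Y. Ouyang: Model approximation in MDPs with unbounded per-step cost. arXiv:2402.08813 (2024).

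[2] L. D. Brown and R. Purves: Measurable selections of extrema. Ann. Statist. *1* (1973), 902–912.

[3] E. A. Feinberg and M. E. Lewis: On the convergence of optimal actions for Markov decision processes and the optimality of $(s,S)$ inventory policies. arXiv:1507.05125 (2015).

[4] J. González-Hernández, R. R. López-Martínez, and J. A. Minjárez-Sosa: Approximation, estimation and control of stochastic systems under a randomized discounted cost criterion. Kybernetika *45* (2009), 737–754.

[5] O. Hernández-Lerma: Adaptive Markov Control Processes. Springer–Verlag, New York 1989.

[6] O. Hernández-Lerma and J. B. Lasserre: Discrete-Time Markov Control Processes: Basic Optimality Criteria. Springer–Verlag, New York 1996.

[7] O. Hernández-Lerma and J. B. Lasserre: Further Topics on Discrete-Time Markov Control Processes. Springer–Verlag, New York 1999.

[8] A. D. Kara and S. Yüksel: Robustness to incorrect system models in stochastic control. SIAM J. Control Optim. *58* (2020), 1144–1182.

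[9] J. A. Minjárez-Sosa: Approximation and estimation in Markov control processes under a discounted criterion. Kybernetika *40* (2004), 681–690.

[10] A. Müller: How does the value function of a Markov decision process depend on the transition probabilities? Math. Oper. Res. *22* (1997), 872–885.

[11] M. Schäl: Conditions for optimality in dynamic programming and for the limit of $n$-stage optimal policies to be optimal. Z. Wahrsch. Verw. Gebiete *32* (1975), 179–196.

[12] R. E. Strauch: Negative dynamic programming. Ann. Math. Statist. *37* (1966), 871–890.
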